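\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ketbra}[1]{\lvert #1\rangle\!\langle #1\rvert}
\newcommand{\dtr}[2]{d\!\left(#1,#2\right)}

\title{A Short Proof of the Inner Bound for Classical--Quantum Broadcast Channels with Mutually Confidential Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Marton-type inner bound of Belzig, Ghosal, Salek, and Smith for two mutually confidential classical messages. As in their theorem, the broadcast channel is memoryless, with a finite classical input and finite-dimensional quantum outputs, and the criteria are average error and conditional strong secrecy. Following the random-binning method, we define the messages as bin indices of a correlated i.i.d.\ source and encode by sampling the channel input given those indices. No pair of codewords has to be selected, so no bipartite resolvability theorem is needed. Achievability follows from one single-source lemma, which we prove from typical projectors and the Cauchy--Schwarz inequality. Time sharing and zero rates are covered by the same argument. A chain-rule argument gives the cardinality bounds and shows that a binary time-sharing variable suffices.
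\end{abstract}

\section{Introduction}

Two messages sent over a broadcast channel are mutually confidential if each receiver can decode its own message and learns almost nothing about the other. Broadcasting with a confidential message goes back to \cite{CK}. For classical channels with two such messages, an inner bound based on Marton coding \cite{Marton} was found in \cite{LMSY}. It was later obtained with strong secrecy in \cite{BMS} and with polar codes in \cite{WU}. Belzig, Ghosal, Salek, and Smith \cite[Theorem~3.3]{BGSS} proved the bound for classical--quantum (cq) channels under conditional strong secrecy. Here, we give a simpler proof of their theorem.

The proof in \cite{BGSS}, which is the only earlier one we know of, draws two independent codebooks and selects a pair of codewords by likelihood weights. Most of the work goes into controlling that selection. Reliability uses bipartite cloud mixing, a planted distribution, and cq packing. Secrecy uses cq soft covering, one-sided resolvability, and selector balancing, which combine into a bipartite resolvability theorem. Further arguments restore time sharing and treat a user of rate zero.

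Channel codes can also be built from source protocols. Renes and Renner \cite{RR} obtained cq wiretap codes from data compression with quantum side information \cite{DW03} and privacy amplification \cite{RK}. Their approach was extended in \cite{WCY} to the sharing of one secret over a cq broadcast channel. For classical networks, Yassaee, Aref, and Gohari \cite{YAG} developed a general method: bin an i.i.d.\ source, reverse the binning to obtain an encoder, and fix the auxiliary bin indices. Their applications include Marton coding with an external eavesdropper.

We use the method of \cite{YAG} with quantum outputs. Each of the two rate bounds is a Devetak--Winter key rate \cite{DW05} for one auxiliary sequence, against an adversary who holds the other receiver's output \emph{and the entire other auxiliary sequence}. A key hidden from this adversary is also nearly independent of the other user's bin indices; the classical form of this step is a case of \cite[Corollary~1]{YAG}. One estimate therefore gives both secrecy and the independence that lets the two keys serve as messages. Thus a single lemma about binning one source replaces all the coding lemmas listed above. Its two assertions are the known compression and privacy-amplification theorems, for which exponential bounds are also known \cite{CHDH,Hayashi}. We prove both in full from one truncation estimate, and we use no result of \cite{BGSS}.

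For the auxiliary alphabets, we keep the idea of \cite{BGSS} of reweighting one auxiliary while holding the input distribution fixed. We carry it out by conditioning on a random bit, so that the comparison of rates follows from the chain rule.

\section{Notation}
\label{sec:notation}

Alphabets and dimensions are finite, logarithms are binary, and $[L]=\{1,\ldots,L\}$. We write $\dtr{\rho}{\sigma}=\frac12\lVert\rho-\sigma\rVert_1$ for the trace distance, $\lVert\cdot\rVert_2$ for the Hilbert--Schmidt norm, $\pi^K$ for the uniform state of a classical register $K$, and $h_2$ for the binary entropy. A nonnegative sequence is \emph{exponentially small} if it is at most $2^{-cn}$ for some $c>0$ and all large $n$.

Besides the chain rule, strong subadditivity, and contractivity of $d$ under channels, we use two standard facts. First, for a state $\rho$ of entropy $H$ and $\delta>0$, the \emph{$\delta$-typical projector} $\Pi$ is the spectral projector of $\rho^{\otimes n}$ for the interval $[2^{-n(H+\delta)},2^{-n(H-\delta)}]$. It satisfies
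\begin{equation}
 \Tr\Pi\le2^{n(H+\delta)},\qquad
 \rho^{\otimes n}\Pi\le2^{-n(H-\delta)}I,\qquad
 \Tr[\rho^{\otimes n}(I-\Pi)]\text{ is exponentially small}.
 \label{eq:typical}
\end{equation}
The first two bounds follow from the definition, and the third is Hoeffding's inequality for the logarithms of the nonzero eigenvalues of $\rho$. Second, if $\dtr{\rho^{AB}}{\sigma^{AB}}\le t\le1$, then \cite[Lemma~2]{Winter}
\begin{equation}
 \bigl|H(A|B)_\rho-H(A|B)_\sigma\bigr|
 \le2t\log\dim A+(1+t)\,h_2\!\left(\frac t{1+t}\right).
 \label{eq:continuity}
\end{equation}

\section{Main result: The confidential-message inner bound}

\subsection{Operational model}

We work in the model of \cite{BGSS}. The channel $x\mapsto\rho_x^{B_1B_2}$ is memoryless, so the input $x^n\in\cX^n$ produces $\rho_{x^n}=\rho_{x_1}\otimes\cdots\otimes\rho_{x_n}$. Throughout, $i\in\{1,2\}$ denotes one user and $j=3-i$ the other.

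\begin{definition}[Confidential-message code]
A code of blocklength $n$ has message sets $\cM_1,\cM_2$, a stochastic encoder $E(x^n|m_1,m_2)$, and, for each $i$, a POVM on $B_i^n$ with outcomes in $\cM_i$. It is evaluated on the state
\begin{equation}
 \frac1{|\cM_1||\cM_2|}\sum_{m_1,m_2}\ketbra{m_1,m_2}^{M_1M_2}
 \otimes\sum_{x^n}E(x^n|m_1,m_2)\,\rho_{x^n}^{B_1^nB_2^n}.
 \label{eq:code-state}
\end{equation}
The \emph{error} of user $i$ is the probability that its outcome differs from $M_i$. The \emph{leakage} of its message is $I(M_i;B_j^n|M_j)$.
\end{definition}

\begin{definition}[Achievability]
The rates $(R_1,R_2)$ are achievable with conditional strong secrecy if some sequence of codes has $\liminf_n\frac1n\log|\cM_i|\ge R_i$ for $i=1,2$, while both errors and both leakages tend to zero. The closure of the set of such pairs is the confidential classical capacity region.
\end{definition}

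\subsection{Main result}

For a distribution $p(u,v_1,v_2,x)=p(u)p(v_1,v_2|u)p(x|u,v_1,v_2)$ on finite alphabets, put
\begin{equation}
 \omega^{UV_1V_2XB_1B_2}
 :=\sum_{u,v_1,v_2,x}p(u,v_1,v_2,x)\ketbra{u,v_1,v_2,x}\otimes\rho_x^{B_1B_2}
 \label{eq:omega}
\end{equation}
and
\begin{align}
 r_i(p)&:=I(V_i;B_i|U)_\omega-I(V_1;V_2|U)_\omega-I(V_i;B_j|V_jU)_\omega\nonumber\\
 &\phantom{:}=H(V_i|V_jB_jU)_\omega-H(V_i|B_iU)_\omega.
 \label{eq:rates}
\end{align}
The second expression follows from the chain rule.

\begin{theorem}[Strong-secrecy inner bound]
\label{thm:main}
For every such $p$, a nonnegative pair $(R_1,R_2)$ is achievable with conditional strong secrecy if
\begin{equation}
 R_i<r_i(p)\qquad\text{for each $i$ with $R_i>0$}.
 \label{eq:region}
\end{equation}
The errors and leakages can be made exponentially small, and a message set of rate zero can be a singleton. Hence the closure of the union of the regions \eqref{eq:region} over all $p$ lies in the confidential classical capacity region. The union does not change under the restriction
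\begin{equation}
 |\mathcal U|\le2,\qquad|\cV_1|\le|\cX|,\qquad|\cV_2|\le|\cX|.
 \label{eq:cardinality}
\end{equation}
\end{theorem}

This contains \cite[Theorem~3.3]{BGSS}, which is stated with $|\mathcal U|\le3$ and without a rate of decay.

\section{Proof of the main result}

We define a family of encoders in Section~\ref{sec:code} and prove the binning lemma in Section~\ref{sec:lemma}. Section~\ref{sec:analysis} shows that one encoder in the family gives a reliable and secret code. Section~\ref{sec:cardinality} reduces the alphabets.

\subsection{Binned source and posterior encoder}
\label{sec:code}

Fix $p$ and rates satisfying \eqref{eq:region}. If $R_i>0$, use \eqref{eq:rates} to choose $R_i'$ with
\begin{equation}
 R_i'>H(V_i|B_iU)_\omega,\qquad R_i+R_i'<H(V_i|V_jB_jU)_\omega.
 \label{eq:rate-choice}
\end{equation}
Then $R_i'>0$, since $V_i$ is classical. If $R_i=0$, put $R_i'=0$. Let $\cM_i=[\lceil2^{nR_i}\rceil]$ and $\cF_i=[\lceil2^{nR_i'}\rceil]$, and take maps $\mu_i:\cV_i^n\to\cM_i$ and $\varphi_i:\cV_i^n\to\cF_i$, to be chosen later. Let $\Theta$ be the state $\omega^{\otimes n}$ with the additional classical registers
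\[
 M_i=\mu_i(V_i^n),\qquad F_i=\varphi_i(V_i^n),\qquad i=1,2.
\]
We abbreviate $K_i=(M_i,F_i)$ and $G=(U^n,F_1,F_2)$, and write $P$ for the joint law of the classical registers of $\Theta$.

Each value $g$ of $G$ defines an encoder
\begin{equation}
 E_g(x^n|m_1,m_2):=P(x^n|m_1,m_2,g),
 \label{eq:encoder}
\end{equation}
where any distribution may be used if $P(m_1,m_2,g)=0$. Since the output state depends on the classical registers only through $X^n$,
\begin{equation}
 \Theta^{M_1M_2GB_1^nB_2^n}
 =\sum_{m_1,m_2,g}P(m_1,m_2,g)\ketbra{m_1,m_2,g}
 \otimes\sum_{x^n}E_g(x^n|m_1,m_2)\,\rho_{x^n}.
 \label{eq:theta}
\end{equation}
Define $\Omega$ by the same formula, with the weights $P(m_1,m_2,g)$ replaced by those of $\pi^{K_1}\otimes\pi^{K_2}\otimes\Theta^{U^n}$. Under $\Omega$, the message pair is uniform and independent of $G$. Conditioned on $G=g$, the state $\Omega$ is therefore exactly the code state \eqref{eq:code-state} of the encoder $E_g$.

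\subsection{A cq binning lemma}
\label{sec:lemma}

Part (a) below is compression with quantum side information \cite{DW03}. Its proof uses the detection operators of \cite{Holevo,SW} and, like those papers, a scalar inequality to control the normalization. We normalize with a resolvent, which is bounded, in place of the inverse square root. Part (b) is privacy amplification, proved by the usual second-moment argument \cite{RK}.

\begin{lemma}[Random binning]
\label{lem:binning}
Let $\zeta^{VZ}$ be a state with $V$ classical, and let $L=L_n$ be positive integers with $\frac1n\log L\to R$. Choose $f:\cV^n\to[L]$ uniformly among all maps, and adjoin $K=f(V^n)$ to $\zeta^{\otimes n}$ to obtain $\zeta_f$.
\begin{enumerate}
\item[(a)] If $R>H(V|Z)_\zeta$, then $V^n$ can be guessed by a POVM on $Z^n$, depending on $f$ and $K$, whose error probability has exponentially small expectation over $f$.
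\item[(b)] If $R<H(V|Z)_\zeta$, then $\E_f\,\dtr{\zeta_f^{KZ^n}}{\pi^K\otimes(\zeta^Z)^{\otimes n}}$ is exponentially small.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v,w$ range over $\cV^n$. Write $\zeta^{\otimes n}=\sum_v\ketbra v\otimes\sigma_v$, with $\sigma_v$ subnormalized, and put $\sigma=\sum_v\sigma_v=(\zeta^Z)^{\otimes n}$. For any operators $N_v$, Cauchy--Schwarz and $\Tr\sigma=1$ give
\begin{equation}
 \sum_v\lVert N_v\sigma_v\rVert_1
 \le\sum_v\lVert N_v\sigma_v^{1/2}\rVert_2\,\lVert\sigma_v^{1/2}\rVert_2
 \le\Bigl(\sum_v\Tr[N_v^\dagger N_v\sigma_v]\Bigr)^{1/2}.
 \label{eq:cs}
\end{equation}
Fix $\delta>0$ with $2\delta<|R-H(V|Z)|$. Let $\Pi$ and $\sum_v\ketbra v\otimes\Pi_v$ be the $\delta$-typical projectors of $\sigma$ and $\zeta^{\otimes n}$, so that $\Pi_v$ commutes with $\sigma_v$. Set $\tau_v=\sigma_v\Pi_v\Pi$. Since $\sigma_v-\tau_v=\sigma_v(I-\Pi)+\sigma_v(I-\Pi_v)\Pi$, inequality \eqref{eq:cs} with $N_v=I-\Pi$ gives
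\begin{equation}
 \eta:=\sum_v\lVert\sigma_v-\tau_v\rVert_1
 \le\sqrt{\Tr[\sigma(I-\Pi)]}+\sum_v\Tr[\sigma_v(I-\Pi_v)].
 \label{eq:eta}
\end{equation}
Thus $\eta$ is exponentially small by \eqref{eq:typical}.

\smallskip
\emph{(a)} Define
\[
 S_k=\sum_{w:f(w)=k}\Pi\Pi_w\Pi,\qquad
 T_k=2(I+S_k)^{-1},\qquad
 N_v=\Pi_v\Pi\,T_{f(v)}.
\]
Then $\sum_{v:f(v)=k}N_v^\dagger N_v=4S_k(I+S_k)^{-2}\le I$. Given $K=k$, measure these operators $N_v^\dagger N_v$, and guess arbitrarily on the remaining outcome. The success probability is at least $s:=\sum_v\Tr[N_v^\dagger N_v\sigma_v]$. We use, in order, \eqref{eq:cs} with $\Tr[N_v\sigma_v]=\Tr[\tau_vT_{f(v)}]$, the bound $0\le T_k\le2I$, and the inequality $2/(1+t)\ge1-(t-1)/2$ for $t\ge0$:
\[
 \sqrt s\ \ge\ \operatorname{Re}\sum_v\Tr[\tau_vT_{f(v)}]
 \ \ge\ \sum_v\Tr[\sigma_vT_{f(v)}]-2\eta
 \ \ge\ 1-2\eta-\frac12\sum_v\Tr[\sigma_v(S_{f(v)}-I)].
\]
The term $w=v$ of $S_{f(v)}$ is at most $I$, and every other term is present with probability $1/L$. Hence $\E S_{f(v)}-I\le L^{-1}\sum_w\Pi\Pi_w\Pi$. Using $1-s\le2(1-\sqrt s)$ and \eqref{eq:typical}, we get
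\[
 \E(1-s)\le4\eta+\frac1L\sum_w\Tr[\Pi\sigma\Pi\,\Pi_w]
 \le4\eta+\frac{2^{-n(H(Z)-\delta)}\,2^{n(H(VZ)+\delta)}}L.
\]
This is exponentially small because $R>H(V|Z)+2\delta$.

\smallskip
\emph{(b)} Put $\xi_{kv}=\mathbf1\{f(v)=k\}-1/L$ and $Y_k=\sum_v\xi_{kv}\tau_v$. Since $\sum_k|\xi_{kv}|\le2$,
\[
 \dtr{\zeta_f^{KZ^n}}{\pi^K\otimes\sigma}
 =\frac12\sum_k\Bigl\lVert\sum_v\xi_{kv}\sigma_v\Bigr\rVert_1
 \le\eta+\frac12\sum_k\lVert Y_k\rVert_1.
\]
For fixed $k$, the variables $\xi_{kv}$ are independent and centered, with variance at most $1/L$. Hence
\[
 \E\lVert Y_k\rVert_2^2\le\frac1L\sum_v\lVert\tau_v\rVert_2^2
 \le\frac1L\sum_v\Tr[\sigma_v^2\Pi_v]\le\frac{2^{-n(H(VZ)-\delta)}}L.
\]
The operator $Y_k=Y_k\Pi$ has rank at most $\Tr\Pi$, so $\lVert Y_k\rVert_1^2\le2^{n(H(Z)+\delta)}\lVert Y_k\rVert_2^2$. It follows that
\[
 \E\sum_k\lVert Y_k\rVert_1\le\sqrt{L\,2^{-n(H(V|Z)-2\delta)}},
\]
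which is exponentially small because $R<H(V|Z)-2\delta$.
\end{proof}

\subsection{Reliability and secrecy}
\label{sec:analysis}

\begin{proof}[Proof of achievability in Theorem~\ref{thm:main}]
Draw the maps $\mu_1,\varphi_1,\mu_2,\varphi_2$ independently and uniformly. For each $i$ with $R_i>0$, condition \eqref{eq:rate-choice} allows two applications of Lemma~\ref{lem:binning} to $V=V_i$: part (a) with $Z=B_iU$ and $f=\varphi_i$, and part (b) with $Z=V_jB_jU$ and $f=(\mu_i,\varphi_i)$. There are at most four resulting expectations, and their sum $\epsilon$ is exponentially small. Fix maps for which the sum of the corresponding errors and distances is at most $\epsilon$. Then, for $i=1,2$,
\begin{gather}
 \text{$M_i$ can be guessed from $GB_i^n$ with error at most $\epsilon$ under $\Theta$},
 \label{eq:decodable}\\
 \dtr{\Theta^{K_iK_jU^nB_j^n}}{\pi^{K_i}\otimes\Theta^{K_jU^nB_j^n}}\le\epsilon.
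 \label{eq:secret}
\end{gather}
For \eqref{eq:decodable}, apply $\mu_i$ to the guess of $V_i^n$. For \eqref{eq:secret}, apply the channel $V_j^n\mapsto K_j$ to both states in part (b). If $R_i=0$, then $K_i$ is constant and both statements are trivial. As $G$ is classical, the measurement in \eqref{eq:decodable} amounts to one POVM on $B_i^n$ for each $g$. These POVMs are the decoders that accompany $E_g$.

\emph{Change of distribution.} Trace out $B_j^n$ in \eqref{eq:secret}. The case $i=1$ shows that $\Theta^{K_1K_2U^n}$ is within $\epsilon$ of $\pi^{K_1}\otimes\Theta^{K_2U^n}$. The case $i=2$ shows that $\Theta^{K_2U^n}$ is within $\epsilon$ of $\pi^{K_2}\otimes\Theta^{U^n}$. The state $\Omega$ differs from \eqref{eq:theta} only in its weights, so
\begin{equation}
 \dtr{\Omega}{\Theta^{M_1M_2GB_1^nB_2^n}}
 =\dtr{\pi^{K_1}\otimes\pi^{K_2}\otimes\Theta^{U^n}}{\Theta^{K_1K_2U^n}}\le2\epsilon.
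 \label{eq:close}
\end{equation}

\emph{Reliability.} By \eqref{eq:decodable} and \eqref{eq:close}, each receiver errs with probability at most $3\epsilon$ under $\Omega$.

\emph{Conditional strong secrecy.} By \eqref{eq:secret} and \eqref{eq:close}, the state $\Omega^{M_iM_jGB_j^n}$ is within $3\epsilon$ of a state in which $M_i$ is uniform and independent of $M_jGB_j^n$. For large $n$, inequality \eqref{eq:continuity} gives
\begin{align*}
 I(M_i;B_j^n|M_jG)_\Omega
 &=\log|\cM_i|-H(M_i|M_jGB_j^n)_\Omega\\
 &\le6\epsilon\log|\cM_i|+(1+3\epsilon)\,h_2\!\left(\frac{3\epsilon}{1+3\epsilon}\right).
\end{align*}
This is exponentially small, since $\log|\cM_i|=O(n)$.

\emph{Selection of one code.} The four quantities just bounded are the averages, over $g\sim\Omega^G$, of the two errors and the two leakages of the code with encoder $E_g$. For some $g$, the sum of these four nonnegative numbers is at most its average. This code has the required rates and exponentially small errors and leakages. The value $g$ is part of its description, so it uses no shared randomness.
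\end{proof}

\subsection{Cardinality bounds}
\label{sec:cardinality}

The region \eqref{eq:region} can only grow when $r(p)=(r_1(p),r_2(p))$ increases coordinatewise. The next proposition therefore completes the proof of Theorem~\ref{thm:main}.

\begin{proposition}[Reduction of the auxiliaries]
For every $p$ there is a distribution $p'$ satisfying \eqref{eq:cardinality} with $r(p')\ge r(p)$ coordinatewise.
\end{proposition}

\begin{proof}
For a law $q$ of $(V_1,V_2,X)$, let $r(q)$ be the vector \eqref{eq:rates} with constant $U$, which we write as
\[
 r_1(q)=I(V_1;B_1)-I(V_1;V_2B_2),\qquad
 r_2(q)=H(V_2|V_1B_1)-H(V_2|B_2).
\]
Then $r(p)=\sum_up(u)\,r(p(\cdot|u))$.

Suppose that $V_1$ takes more than $|\cX|$ values under $q$. The vectors $(q(v_1,x))_{x\in\cX}$ are then linearly dependent, so some nonzero real function $a$ on the support of $V_1$ satisfies $\E[a(V_1)|X]=0$. In particular, $\min a<0<\max a$. Draw a bit $J$ with
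\[
 \Prb\{J=1\mid V_1,V_2,X\}=\frac{a(V_1)-\min a}{\max a-\min a}.
\]
This bit is independent of $X$, and hence of $B_1$. Given $V_1$, it is independent of all the other systems. The chain rule and strong subadditivity give
\begin{align*}
 I(V_1;B_1|J)&=I(V_1;B_1),& I(V_1;V_2B_2|J)&\le I(V_1;V_2B_2),\\
 H(V_2|V_1B_1J)&=H(V_2|V_1B_1),& H(V_2|B_2J)&\le H(V_2|B_2).
\end{align*}
Thus $r(q)\le\E\,r(q(\cdot|J))$. Each value of $J$ excludes a value of $V_1$, namely a minimizer or a maximizer of $a$, and neither enlarges the support of $V_2$. The same step applies with the users exchanged.

Every step lowers the sum of the two support sizes in both branches, so repeated splitting terminates. It bounds $r(p)$ above by a point in the convex hull of finitely many vectors $r(q)$ for which both supports have size at most $|\cX|$. This hull is a polygon, possibly degenerate. Move the point in the direction $(1,1)$ as far as the polygon allows. It is then a convex combination of at most two of the vectors $r(q)$. Let $U$ choose between the corresponding laws, and relabel the values of $V_1$ and $V_2$ in each law by elements of $[|\cX|]$.
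\end{proof}

\section{Discussion}

The auxiliary sequences have the desired joint law from the start, and the Marton penalty $I(V_1;V_2|U)$ enters only through the conditioning on $V_j$ in \eqref{eq:rate-choice}. The analysis of pair selection is replaced by the triangle inequality in \eqref{eq:close}. The variable $U$ is side information in every application of the lemma, so time sharing needs no separate construction.

Our encoder differs from the likelihood selector of \cite{BGSS}. The proof therefore recovers their coding theorem but says nothing about their resolvability theorem for that selector, which remains a separate result.

\end{document}
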